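# A Sharp Rank Bound for the Symmetric Semidefinite Relaxation of Polynomial Maximization With Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Zhang relaxed the maximization of a quartic form over a bounded region, defined by $m$ homogeneous convex quadratic constraints, to a nonconvex quadratic semidefinite program (SDP). A general quadratic SDP with one constraint can have only full-rank optimal solutions. We show that the Luo–Zhang relaxation nevertheless always has an optimal solution of rank at most $m$. The same holds in every even degree, and the bound is attained for every $m$ and every even degree at least four. In the quartic case, any feasible matrix can be reduced to rank at most $m$, with no loss in objective value, using at most one eigenvalue problem and one linear SDP to find each rank-reducing direction. As an application, we determine the worst-case ratio of the relaxation for two constraints in every even degree. It is $5/3$ for quartic forms and $9/5$ for sextic forms. The main tool is a sum-of-squares identity obtained from a Clifford algebra.

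## 1 Introduction

Let $f$ be a real form of degree $2d$ in $n$ variables. We study the problem

$$\boxed{\begin{array}{ll}\text{maximize} & f(x)\\ \text{subject to} & x^{\mathrm T}A_ix\le 1,\quad i=1,\dots,m,\end{array}}\tag{1.1}$$

under the standing assumptions $A_i\succeq0$ and $\sum_iA_i\succ0$. For quartic $f$, Luo and Zhang [9] proposed the *symmetric lifting*

$$x_ix_jx_kx_l\ \mapsto\ \tfrac13\left(X_{ij}X_{kl}+X_{ik}X_{jl}+X_{il}X_{jk}\right).$$

Up to normalization, this replaces $f$ by its mean under the Gaussian distribution $\mathcal N(0,X)$. In degree $2d$ the resulting relaxation is

$$\boxed{\begin{array}{ll}\text{maximize} & g(X)=\dfrac{1}{(2d-1)!!}\,\mathrm E_{\xi\sim\mathcal N(0,X)}[f(\xi)]\\[2mm] \text{subject to} & \operatorname{tr}(A_iX)\le 1,\quad i=1,\dots,m,\\ & X\succeq0.\end{array}}\tag{1.2}$$

Here $g$ is a form of degree $d$ in $X$, and $g(xx^{\mathrm T})=f(x)$. We write $f_{\max}$ and $g_{\max}$ for the two optimal values.

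When $d=1$, problem (1.2) is a linear SDP. A theorem of Barvinok [2] and Pataki [11] then gives an optimal solution whose rank $r$ satisfies $r(r+1)/2\le m$. This explains why the relaxation is exact for two constraints, and it reduces worst-case analysis to a dimension that depends only on $m$. We ask what remains of this theorem for $d\ge2$:

*Does the nonconvex problem (1.2) have an optimal solution whose rank is bounded in terms of $m$ alone?*

The Barvinok–Pataki theorem is a statement about extreme points, so it covers convex objectives. But $g$ is in general not convex, and its maximum need not occur at an extreme point. Other results on low-rank solutions also concern linear problems. They include bounds for structured SDPs [4, 14], approximate rank reduction [16], and rank-two solutions of relaxations built with auxiliary variables and constraints [10]. Later approximation algorithms for (1.1), such as those of He, Li and Zhang [6], use multilinear relaxations in place of (1.2). We know of no earlier rank bound for (1.2) with $d\ge2$ and $m\ge2$.

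Our contributions are the following.

1. Problem (1.2) always has an optimal solution of rank at most $m$ (Theorem 3.1). For every $m$ and every $d\ge2$, some instance has a unique optimal solution, of rank exactly $m$.
2. For quartic forms, the rank can be reduced without loss by a finite sequence of straight-line moves (Theorem 4.1). The same argument gives an inertia inequality for quartic forms (Corollary 4.1).
3. For $m=2$ we compute the worst-case value of $g_{\max}/f_{\max}$ for every $d$ (Theorem 5.1). For quartic forms this yields a deterministic rounding procedure with the optimal factor $3/5$. The factor stated in [9, Theorem 4.1] is about $1/402$ when $m=2$.

In Section 6 we extend the rank bound to certain nonlinear constraints. The one-constraint case of this extension contains the sharp Gaussian moment comparison of Latała and Oleszkiewicz [8]. We also prove a converse: for $n\ge3$, no other linear, constraint-independent lifting of quartic forms obeys our rank bound.

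Like Pataki's argument, our proof moves in directions along which the constraints do not change. A related device in stochastic localization [5, 7], which influenced this work, decomposes a measure into low-rank pieces. Those pieces are not centered, so they do not give feasible points of (1.2). The new ingredient here is Proposition 3.1, which combines classical Hurwitz–Radon matrices [15] with a dimension count.

## 2 Preliminaries

We first record some facts about Gaussian means. We then give three examples that show what kind of rank bound can be expected.

### 2.1 Gaussian means and their derivatives

Let $\mathcal S^n$ denote the real symmetric $n\times n$ matrices and $\mathcal S^n_+$ the positive semidefinite cone. For $U\in\mathcal S^n$ put $q_U(y)=y^{\mathrm T}Uy$. We call $f:\mathbb R^n\to\mathbb R$ **$p$-homogeneous**, where $p>0$, if it is continuous and $f(tx)=t^pf(x)$ for all $t\ge0$. Its Gaussian mean is

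$$G_f(X)=\mathrm E_{\xi\sim\mathcal N(0,X)}[f(\xi)].$$

Writing $\xi=X^{1/2}\eta$ with $\eta\sim\mathcal N(0,I)$ shows that $G_f$ is continuous on $\mathcal S^n_+$ and homogeneous of degree $p/2$.

**Lemma 2.1** *Let $f$ be $p$-homogeneous. Then $G_f$ is smooth at every $X\succ0$. If $X\succ0$ and $Y,U_1,\dots,U_K\in\mathcal S^n$ satisfy the polynomial identity $\sum_sq_{U_s}^2=q_Xq_Y$, then*

$$\sum_{s=1}^KD^2G_f(X)[U_s,U_s]=\left(\frac p2-1\right)DG_f(X)[Y].\tag{2.1}$$

**Proof.** Let $\varphi_X$ be the density of $\mathcal N(0,X)$. Its Fourier transform is $e^{-q_X/2}$, so its derivative with respect to $X$ in the direction $U$ is $\frac12q_U(\partial)\varphi_X$. This is Plackett's identity [12]. Since $f$ has polynomial growth, we may differentiate under the integral sign any number of times. In particular,

$$D^2G_f(X)[U,U']=\frac14\int f\cdot(q_Uq_{U'})(\partial)\varphi_X .$$

The right side depends linearly on the product $q_Uq_{U'}$. Hence the left side of (2.1) equals $D^2G_f(X)[X,Y]$. The function $X\mapsto DG_f(X)[Y]$ is homogeneous of degree $p/2-1$, so Euler's identity gives (2.1). **Q.E.D.**

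We shall often **restrict to the range** of a matrix $X\succeq0$ of rank $r$. To do so, choose $V\in\mathbb R^{n\times r}$ with orthonormal columns spanning this range. Replace $f$, $A_i$ and $X$ by $f(V\,\cdot)$, $V^{\mathrm T}A_iV$ and $V^{\mathrm T}XV$. The standing assumptions are preserved, and $X$ becomes positive definite. A matrix $Z\in\mathcal S^r_+$ in the restricted problem represents $VZV^{\mathrm T}$, which has the same rank, trace, Frobenius norm, objective value and constraint values.

### 2.2 Three motivating examples

**Example 1 (the lifting matters).** Maximize $f(x_0,y)=x_0^2\|y\|^2-\|y\|^4$ over the unit ball, where $y\in\mathbb R^{n-1}$. Instead of the symmetric lifting, use $x_0^2y_j^2\mapsto X_{00}X_{jj}$ and $y_j^2y_k^2\mapsto X_{jk}^2$. Let $Z$ be the $y$-block of $X$ and let $s=\operatorname{tr}Z$. On the set $\operatorname{tr}X\le1$, the lifted objective satisfies

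$$X_{00}\,s-\|Z\|_F^2\le(1-s)s-\frac{s^2}{n-1}\le\frac{n-1}{4n}.$$

Equality is attained, and it forces $Z=I/(2n)$. So with a single constraint, every optimal solution has rank at least $n-1$.

**Example 2 (maximization matters).** The minimization model of [9], with $f=\|x\|^4$ and $\|x\|^2\ge1$, has the symmetric relaxation

$$\text{minimize }\ \tfrac13\left((\operatorname{tr}X)^2+2\|X\|_F^2\right)\quad\text{subject to }\ \operatorname{tr}X\ge1,\ X\succeq0.$$

Its unique solution is $I/n$, which has full rank.

**Example 3 (rank $m$ is needed).** Let $d\ge2$ and $n=m$. Take the constraints $x_i^2\le1$ and

$$f(x)=\sum_ix_i^{2d}-\frac1m\sum_{i\ne j}x_i^{2d-2}x_j^2,$$

where the second sum runs over ordered pairs. With $t_i=X_{ii}\in[0,1]$, Gaussian integration by parts gives

$$g(X)=\sum_it_i^d-\frac1{m(2d-1)}\sum_{i\ne j}\left(t_i^{d-1}t_j+(2d-2)\,t_i^{d-2}X_{ij}^2\right).$$

Since $1-t_i^{d-1}t_j\le1-t_i^dt_j^d\le(1-t_i^d)+(1-t_j^d)$, we have

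$$g(I)-g(X)\ge\left(1-\frac{2(m-1)}{m(2d-1)}\right)\sum_i(1-t_i^d)+\frac{2d-2}{m(2d-1)}\sum_{i\ne j}t_i^{d-2}X_{ij}^2 .$$

Both coefficients are positive, so $I$ is the unique optimal solution of (1.2). Its rank is $m$. In particular, the Barvinok–Pataki bound fails for every $m\ge2$.

## 3 The Rank Bound

Our main result shows that Example 3 is the worst case. It does not require $f$ to be a polynomial.

**Theorem 3.1** *Let $f$ be $p$-homogeneous with $p\ge2$, and let $A_1,\dots,A_m\succeq0$ satisfy $\sum_iA_i\succ0$. For every $\hat X\succeq0$ there is an $X\succeq0$ such that*

$$\operatorname{rank}X\le m,\qquad G_f(X)\ge G_f(\hat X),\qquad\operatorname{tr}(A_iX)\le\operatorname{tr}(A_i\hat X),\quad i=1,\dots,m.\tag{3.1}$$

*In particular, (1.2) has an optimal solution of rank at most $m$.*

The idea is that (2.1) sets the first-order and second-order optimality conditions against each other. To use it, we need a representation $q_Xq_Y=\sum_s q_{U_s}^2$ in which every $U_s$ is orthogonal to all the constraint matrices. The next proposition supplies one. We postpone its proof to the end of the section.

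**Proposition 3.1** *Let $B_1,\dots,B_m\in\mathcal S^r$ and $X\in\mathcal S^r_+$, and let $W\subseteq\mathbb R^r$ be a subspace with $\dim W>m$. Then there exist $Y\succeq0$, with trace one and range contained in $W$, and $U_1,\dots,U_K\in\mathcal S^r$ such that*

$$\sum_{s=1}^Kq_{U_s}^2=q_Xq_Y,\qquad\operatorname{tr}(B_iU_s)=0\quad\text{for all }i\text{ and }s.\tag{3.2}$$

If $X\neq0$ then $q_Xq_Y$ is a nonzero polynomial, so the $U_s$ are not all zero.

**Proof of Theorem 3.1:** The set

$$\mathcal F=\{X\succeq0:\ \operatorname{tr}(A_iX)\le\operatorname{tr}(A_i\hat X),\ i=1,\dots,m\}$$

is compact. Choose $c$ such that $X\preceq cI$ on $\mathcal F$. For $\epsilon>0$, let $X_\epsilon$ maximize

$$G_f(X)+\epsilon\|cI-X\|_F^2$$

over $\mathcal F$. We claim that $r=\operatorname{rank}X_\epsilon$ is at most $m$.

Suppose that $r>m$. Restrict to the range of $X_\epsilon$, which changes the perturbation term only by a constant. Apply Proposition 3.1 with $X=X_\epsilon\succ0$, $B_i=A_i$ and $W=\mathbb R^r$.

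For small $|t|$, the matrix $X_\epsilon+tU_s$ belongs to $\mathcal F$. The second-order optimality condition therefore gives

$$\sum_sD^2G_f(X_\epsilon)[U_s,U_s]\le-2\epsilon\sum_s\|U_s\|_F^2<0.\tag{3.3}$$

Since $\operatorname{tr}(A_iY)\ge0$, the matrix $X_\epsilon-tY$ also belongs to $\mathcal F$ for small $t>0$. The first-order optimality condition gives

$$DG_f(X_\epsilon)[Y]\ge2\epsilon\operatorname{tr}\big((cI-X_\epsilon)Y\big)\ge0.\tag{3.4}$$

As $p\ge2$, the inequalities (3.3) and (3.4) contradict (2.1). This proves the claim.

By the choice of $X_\epsilon$ we have $G_f(X_\epsilon)\ge G_f(\hat X)-\epsilon nc^2$. The matrices of rank at most $m$ form a closed set. Hence any limit point of $X_\epsilon$ as $\epsilon\to0$ satisfies (3.1). **Q.E.D.**

**Proof of Proposition 3.1:** Put $K=2^r$ and consider the standard Clifford matrices

$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-j)},\qquad j=1,\dots,r.$$

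They are symmetric, they anticommute in pairs, and $\Gamma_j^2=I_K$. Therefore the matrix $\Gamma(y)=\sum_j(X^{1/2}y)_j\,\Gamma_j$ satisfies

$$\Gamma(y)^{\mathrm T}\Gamma(y)=q_X(y)\,I_K .$$

For $M\in\mathbb R^{K\times r}$, each of the $K$ entries of the vector $\Gamma(y)My$ is a quadratic form in $y$. Let $U_s(M)\in\mathcal S^r$ be the matrix of the $s$-th entry. It depends linearly on $M$, and

$$\sum_{s=1}^Kq_{U_s(M)}(y)^2=\|\Gamma(y)My\|^2=q_X(y)\,q_{M^{\mathrm T}M}(y).$$

The matrices $M$ whose rows lie in $W$ form a space of dimension $K\dim W$. The conditions $\operatorname{tr}(B_iU_s(M))=0$ are $Km$ homogeneous linear equations on this space. Since $\dim W>m$, they have a solution with $\|M\|_F=1$. Take $Y=M^{\mathrm T}M$. **Q.E.D.**

The factor $K$ cancels in the dimension count because $\Gamma(y)$ is a square matrix. This is why the exponential size of the construction has no effect on the bound.

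## 4 Rank Reduction for the Quadratic SDP

For quartic forms, the rank can be reduced without forming the Clifford matrices and without passing to a limit. Write

$$f(x)=\sum_{i,j,k,l} a_{ijkl}x_ix_jx_kx_l$$

with $a$ symmetric in all four indices. Define $\mathcal C:\mathcal S^n\to\mathcal S^n$ by $\mathcal C(U)_{kl}=\sum_{i,j}a_{ijkl}U_{ij}$, and put $g(U,U')=\operatorname{tr}(\mathcal C(U)U')$. This is a symmetric bilinear form, and $g(X)=g(X,X)$. By the symmetry of $a$, the value $g(U,U')$ depends linearly on the product $q_Uq_{U'}$. Thus the identity in (3.2) implies

$$g(X,Y)=\sum_sg(U_s).\tag{4.1}$$

Given $X\succeq0$ of rank $r>m$, restrict to its range and let

$$L=\{U\in\mathcal S^r:\ \operatorname{tr}(A_iU)=0,\ i=1,\dots,m\}.$$

A **reduction step** chooses a direction $\Delta$ as follows.

**(a)** Compute the eigenvalues of the quadratic form $g$ on $L$. If there is a nonzero $\Delta\in L$ with $g(\Delta)\ge0$, take it, with its sign chosen so that $g(X,\Delta)\ge0$.

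**(b)** Otherwise take $\Delta=-Y$, where $Y$ solves the linear SDP feasibility problem

$$Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad\mathcal C(Y)\preceq0.\tag{4.2}$$

The step replaces $X$ by $X+t^*\Delta$, where $t^*=\max\{t:X+t\Delta\succeq0\}$.

**Theorem 4.1** *Let $f$ be a quartic form, and let $A_i\succeq0$ with $\sum_iA_i\succ0$. The reduction step is well defined, and (4.2) is strictly feasible whenever case (b) occurs. Starting from any $\hat X\succeq0$ of rank greater than $m$, at most $\operatorname{rank}\hat X-m$ steps, carried out exactly, produce a matrix satisfying (3.1).*

**Proof.** In case (a), the nonzero matrix $\Delta$ is orthogonal to $\sum_iA_i\succ0$. It therefore has a negative eigenvalue, and $0<t^*<\infty$. The constraint values do not change, and

$$g(X+t^*\Delta)=g(X)+2t^*g(X,\Delta)+(t^*)^2g(\Delta)\ge g(X).$$

In case (b), $g$ is negative definite on $L$. Let $\mathcal D=\{Z\in\mathcal S^r_+:\operatorname{tr}Z=1\}$. For each $Z\in\mathcal D$, apply Proposition 3.1 with $Z$ in place of $X$ and $B_i=A_i$. By (4.1) we obtain a $Y\in\mathcal D$ with $g(Z,Y)<0$. Compactness and the minimax theorem now give

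$$\min_{Y\in\mathcal D}\lambda_{\max}(\mathcal C(Y))=\max_{Z\in\mathcal D}\min_{Y\in\mathcal D}g(Z,Y)<0.$$

So some $Y\in\mathcal D$ has $\mathcal C(Y)\prec0$, and a small perturbation makes $Y\succ0$ as well.

For any solution $Y$ of (4.2) we have $0<t^*<\infty$, and the constraint values do not increase along $X-tY$. Moreover,

$$\frac{d}{dt}\,g(X-tY)=-2\operatorname{tr}\big(\mathcal C(Y)(X-tY)\big)\ge0,\qquad0\le t\le t^*.$$

In both cases $X+t^*\Delta$ is singular in $\mathcal S^r$, so the rank drops. **Q.E.D.**

The quadratic form $g$ is known in real algebraic geometry as the catalecticant form of $f$; see [13]. Proposition 3.1 constrains its signature.

**Corollary 4.1** *Let $f$ be a quartic form, and let $\nu$ be the number of positive eigenvalues of $g$ on $\mathcal S^n$.*

1. *For every $Z\succeq0$, the matrix $\mathcal C(Z)$ has at most $\nu$ positive eigenvalues. In particular, this holds for the Laplacian of $f$, which is the quadratic form $12\,x^{\mathrm T}\mathcal C(I)x$.*
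2. *Problem (1.2) has an optimal solution of rank at most $\min\{m,\nu\}$.*

**Proof.** Let $B_1,\dots,B_\nu$ span the positive eigenspace of $g$, so that $g\le0$ on their orthogonal complement. Suppose that $\mathcal C(Z)$ is positive definite on a subspace $W$ with $\dim W>\nu$. Then Proposition 3.1 and (4.1) give $0<g(Z,Y)=\sum_sg(U_s)\le0$, which is impossible. This proves the first part.

For the second part, take an optimal $X$ of minimal rank $r$. By Theorem 3.1, $r\le m$. Restrict to the range of $X$, which cannot increase $\nu$. If $r>\nu$, the first part gives $\min_{Y\in\mathcal D}g(Z,Y)\le0$ for every $Z\in\mathcal D$. By the minimax theorem, (4.2) is then feasible. Moving along $-Y$ as in case (b) gives an optimal solution of smaller rank, a contradiction. **Q.E.D.**

## 5 Approximation Ratios

Let $\rho(m,d)$ be the least constant such that $g_{\max}\le\rho(m,d)f_{\max}$ for all instances of (1.1) with $m$ constraints and degree $2d$, in any number of variables.

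There is an elementary upper bound. By homogeneity, $f(x)\le f_{\max}\sum_i(x^{\mathrm T}A_ix)^d$. If $X$ is feasible and $\xi\sim\mathcal N(0,X)$, then $\xi^{\mathrm T}A_i\xi$ is a nonnegative combination of squared standard normal variables with total weight at most one. Minkowski's inequality gives $\mathrm E[(\xi^{\mathrm T}A_i\xi)^d]\le(2d-1)!!$. Hence $\rho(m,d)\le m$, and $\rho(1,d)=1$.

By Theorem 3.1, the constant $\rho(m,d)$ is determined by instances with at most $m$ variables. Indeed, restricting to the range of an optimal solution preserves $g_{\max}$ and does not increase $f_{\max}$. This lets us settle the case $m=2$.

**Theorem 5.1** *Let $d\ge1$ and $N=\lfloor d/2\rfloor+1$. Then*

$$\rho(2,d)=\rho_d:=\frac{2^d}{N\binom{2d}{d}}\sum_{j=0}^{N-1}\left(1+\sin\frac{j\pi}{N}\right)^d .$$

*The ratio is attained by a binary form over a square.*

The first few values are listed below. The entry for degree 2 is the known exactness of the linear SDP with two constraints.

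| degree $2d$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $\rho(2,d)$ | $1$ | $5/3$ | $9/5$ | $1+8\sqrt3/15\approx1.924$ |

The proof uses the following unit vectors and constant:

$$v_j=\left(\cos\frac{j\pi}{2N},\ \sin\frac{j\pi}{2N}\right)^{\mathrm T},\quad j=0,\dots,2N-1,\qquad\kappa=\frac{4^d}{2N\binom{2d}d}.$$

On the unit circle, a binary form $h$ of degree $2d$ is a trigonometric polynomial of degree at most $d<2N$ in twice the polar angle. Its mean over the circle therefore equals its mean over the $v_j$. For $\eta\sim\mathcal N(0,I_2)$ we have $\mathrm E\|\eta\|^{2d}=2^dd!$, and so

$$\frac{\mathrm E[h(\eta)]}{(2d-1)!!}=\kappa\sum_{j=0}^{2N-1}h(v_j).\tag{5.1}$$

Define weights $w_j=1$ for $0<j<N$, $w_0=w_N=1/2$, and $w_j=0$ for $j>N$. We need two lemmas, which are proved after the theorem.

**Lemma 5.1** *If $B\in\mathcal S^2_+$ has trace one, then $\kappa\sum_jw_j\,q_B(v_j)^d\le\rho_d/2$.*

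**Lemma 5.2** *There is a polynomial $P$ of degree at most $N-1$ such that $P(s)\le(1+\sqrt s)^d$ on $[0,1]$, with equality at $s=\sin^2(j\pi/N)$ for every integer $j$.*

**Proof of Theorem 5.1:** For the upper bound, Theorem 3.1 allows us to consider only feasible matrices $X=VV^{\mathrm T}$ with $V\in\mathbb R^{n\times2}$. Put

$$B_i=V^{\mathrm T}A_iV+\tfrac12\big(1-\operatorname{tr}(A_iX)\big)I_2,\qquad i=1,2.$$

These matrices are positive semidefinite and have trace one. Since $B_1-B_2$ has trace zero, we may multiply $V$ on the right by an orthogonal matrix so that

$$q_{B_1}(y)-q_{B_2}(y)=\beta y_1y_2,\qquad\beta\ge0.$$

Let $s_j=\max\{q_{B_1}(v_j),q_{B_2}(v_j)\}$. The sign of $y_1y_2$ at $v_j$ shows that

$$s_j^d=w_j\,q_{B_1}(v_j)^d+(1-w_j)\,q_{B_2}(v_j)^d .$$

The reflection $y_1\mapsto-y_1$ permutes the lines $\mathbb Rv_j$ and exchanges the weights $w_j$ and $1-w_j$. So Lemma 5.1 applies to both terms, and $\kappa\sum_js_j^d\le\rho_d$.

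Set $x^{(j)}=Vv_j/\sqrt{s_j}$. If $s_j=0$ then $Vv_j=0$, and we set $x^{(j)}=0$. Each $x^{(j)}$ is feasible for (1.1). By (5.1),

$$g(X)=\kappa\sum_js_j^d\,f(x^{(j)})\le\rho_d\max\Big\{0,\ \max_jf(x^{(j)})\Big\}\le\rho_d\,f_{\max}.\tag{5.2}$$

For the lower bound, take $n=2$ and the constraints $\frac12(x_1\pm x_2)^2\le1$. For $x\neq0$ let $\tau(x)=2x_1x_2/\|x\|^2$. The larger of the two constraint functions equals $\frac12\|x\|^2(1+|\tau(x)|)$. With $P$ from Lemma 5.2, define

$$f(x)=2^{-d}\,\|x\|^{2d}\,P\big(\tau(x)^2\big).$$

This is a form of degree $2d$, because $2(N-1)\le d$. Lemma 5.2 gives $f_{\max}\le1$. The matrix $I_2$ is feasible for (1.2), and $\tau(v_j)=\sin(j\pi/N)$. Hence (5.1) and the equalities in Lemma 5.2 yield

$$g_{\max}\ge g(I_2)=2^{-d}\kappa\sum_{j=0}^{2N-1}\left(1+\left|\sin\frac{j\pi}N\right|\right)^d=\rho_d .$$

Together with (5.2), this forces $f_{\max}=1$ and $g_{\max}=\rho_d$. **Q.E.D.**

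**Proof of Lemma 5.1:** The left side is convex in $B$, so we may take $B=uu^{\mathrm T}$ with $\|u\|=1$. Put

$$F(u)=\kappa\sum_jw_j(v_j^{\mathrm T}u)^{2d}.$$

At $u^*=(1,1)^{\mathrm T}/\sqrt2$ we have $(v_j^{\mathrm T}u^*)^2=\frac12(1+\sin(j\pi/N))$, so $F(u^*)=\rho_d/2$. We must show that $u^*$ maximizes $F$ on the unit circle. If $d=1$ then $F$ is constant there. So assume $d\ge2$, and hence $N\ge2$.

Let $\lambda$ be the maximum of $F$ on the circle. By (5.1), $\kappa\sum_j(v_j^{\mathrm T}u)^{2d}=\|u\|^{2d}$. Since $w_0=w_N=1/2$, it follows that $0<\lambda<1$. The form

$$R(u)=F(u)-\lambda\|u\|^{2d}=\kappa\sum_j(w_j-\lambda)(v_j^{\mathrm T}u)^{2d}$$

is nonpositive on $\mathbb R^2$ and symmetric in $u_1,u_2$. Its mixed derivative is

$$\partial_1\partial_2R(u)=d(2d-1)\,\kappa\sum_j(w_j-\lambda)\sin\frac{j\pi}N\,(v_j^{\mathrm T}u)^{2d-2}.$$

The coefficients with $j=0,N$ vanish, and the other $2N-2\ge2$ coefficients are positive. The $v_j$ are pairwise linearly independent, so $\partial_1\partial_2R>0$ away from the origin. If $u_1\ne u_2$, integration over the square with opposite corners $(u_1,u_1)$ and $(u_2,u_2)$ gives

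$$2R(u_1,u_2)<R(u_1,u_1)+R(u_2,u_2)\le0.$$

A maximizer of $F$ on the circle is a zero of $R$, so it equals $\pm u^*$. **Q.E.D.**

**Proof of Lemma 5.2:** We use the classical method of one-sided Hermite interpolation (cf. [3]). Let $\phi(s)=(1+\sqrt s)^d$. The integer powers of $s$ in the expansion of $\phi$ have degree at most $N-1$. The remaining powers are $s^{j+1/2}$ with $0\le j\le d-N$. Thus $s^{N-1/2}\phi^{(N)}(s)$ is a polynomial of degree at most $d-N$, with constant term

$$C=d\prod_{i=0}^{N-1}\left(\tfrac12-i\right).$$

Also, $\phi(s)+(1-\sqrt s)^d$ is a polynomial of degree at most $N-1$. So $\phi^{(N)}$ vanishes to order at least $d-N$ at $s=1$. Therefore

$$\phi^{(N)}(s)=C\,s^{1/2-N}(1-s)^{d-N},$$

which has sign $(-1)^{N-1}$ on $(0,1)$.

Let $P$ interpolate $\phi$ at the $N$ nodes $z_j=\sin^2(j\pi/N)$, $j=0,\dots,N-1$, counted with multiplicity. The node $0$ is simple, and the nodes in $(0,1)$ are double. The point $1$ is a node exactly when $N$ is even, and it is then simple. Hence $(-1)^{N-1}\prod_j(s-z_j)\ge0$ on $[0,1]$.

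Since $\phi$ is continuous on $[0,1]$ and smooth on $(0,1]$, and the node $0$ is simple, Rolle's theorem gives the usual remainder formula. For each $s\in[0,1]$ there is a $\zeta\in(0,1)$ with

$$\phi(s)-P(s)=\frac{\phi^{(N)}(\zeta)}{N!}\prod_{j=0}^{N-1}(s-z_j)\ge0.$$

**Q.E.D.**

For $d=2$ the extremal instance is, after a rotation, $f=x_1^4-x_1^2x_2^2+x_2^4$ on $[-1,1]^2$. Combining Theorem 4.1 with (5.2) gives the following rounding result.

**Corollary 5.1** *Let $f$ be quartic and $m=2$. Suppose that $\hat X$ is feasible for (1.2) and $g(\hat X)\ge\alpha g_{\max}$, where $0<\alpha\le1$. Reduce $\hat X$ to rank at most two by Theorem 4.1, and let $\hat x$ be the best of the five feasible points $0,x^{(0)},\dots,x^{(3)}$. Then*

$$f(\hat x)\ge\tfrac35\,g(\hat X)\ge\tfrac35\,\alpha f_{\max}.$$

*No rounding procedure can guarantee a larger constant in the first inequality.*

## 6 Extensions and Discussions

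The constraints of (1.2) are themselves Gaussian means, namely those of the forms $x^{\mathrm T}A_ix$. The rank bound persists for more general constraints of this kind.

**Theorem 6.1** *Let $f$ be $p$-homogeneous and let $h_i$ be $p_i$-homogeneous, $i=1,\dots,m$. Suppose that for each $i$ one of the following holds:*

1. *$p_i=p$;*
2. *$p_i<p$, and $G_{h_i}$ is nondecreasing in the semidefinite order.*

*If $\mathcal F=\{X\succeq0:\ G_{h_i}(X)\le b_i,\ i=1,\dots,m\}$ is nonempty and bounded, then $G_f$ attains its maximum over $\mathcal F$ at a matrix of rank at most $m$.*

The monotonicity condition holds if $h_i$ is convex, by Jensen's inequality. It also holds if $h_i$ is any positive power of a norm, by Anderson's inequality [1].

**Proof.** Choose $c$ such that $\operatorname{tr}X<c$ on $\mathcal F$, and let $\mathcal K=\{X\succeq0:\operatorname{tr}X\le c\}$. Put $\Psi(X)=\|cI-X\|_F^2$ if $p\ge2$, and $\Psi(X)=\|X\|_F^2$ if $p<2$. In both cases $(p/2-1)D\Psi(X)[Y]\le0$ for $X\in\mathcal K$ and $Y\succeq0$. Let $X_\epsilon$ maximize

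$$\Phi_\epsilon=G_f-\frac1\epsilon\sum_i(G_{h_i}-b_i)_+^3+\epsilon\Psi$$

over $\mathcal K$. Comparison with an optimal point of $\mathcal F$ shows that every limit point of $X_\epsilon$ as $\epsilon\to0$ is feasible and optimal. In particular, $\operatorname{tr}X_\epsilon<c$ for all small $\epsilon$. It suffices to show that $\operatorname{rank}X_\epsilon\le m$ for such $\epsilon$.

Suppose not, and restrict to the range of $X_\epsilon$. Then $X_\epsilon$ is an unconstrained local maximizer of the $C^2$ function $\Phi_\epsilon$. Apply Proposition 3.1 with $X=X_\epsilon$ and $B_i=\nabla G_{h_i}(X_\epsilon)$. For a $C^2$ function $\Phi$, put

$$\mathcal L\Phi=\sum_sD^2\Phi(X_\epsilon)[U_s,U_s]-\left(\frac p2-1\right)D\Phi(X_\epsilon)[Y].$$

Local maximality gives $\mathcal L\Phi_\epsilon\le0$. On the other hand, $\mathcal L\Psi>0$, and Lemma 2.1 gives

$$\mathcal LG_f=0,\qquad\mathcal LG_{h_i}=\tfrac12(p_i-p)\,DG_{h_i}(X_\epsilon)[Y]\le0.$$

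Since $DG_{h_i}(X_\epsilon)[U_s]=0$ for all $s$, the chain rule yields

$$\mathcal L\big[(G_{h_i}-b_i)_+^3\big]=3\,\big(G_{h_i}(X_\epsilon)-b_i\big)_+^2\,\mathcal LG_{h_i}\le0.$$

Thus $\mathcal L\Phi_\epsilon>0$, a contradiction. **Q.E.D.**

As an illustration, let $\|\cdot\|_*$ be any norm on $\mathbb R^n$ and let $0<p_1<p$. Take $m=1$, $f=\|\cdot\|_*^p$ and $h_1=\|\cdot\|_*^{p_1}$. Theorem 6.1 says that a covariance of rank one is extremal. Hence every centered Gaussian vector $\xi$ satisfies

$$\big(\mathrm E\|\xi\|_*^p\big)^{1/p}\le\frac{(\mathrm E|\gamma|^p)^{1/p}}{(\mathrm E|\gamma|^{p_1})^{1/p_1}}\,\big(\mathrm E\|\xi\|_*^{p_1}\big)^{1/p_1},\qquad\gamma\sim\mathcal N(0,1).$$

This inequality is due to Latała and Oleszkiewicz [8], who derived it from their S-inequality. Theorem 6.1 may be read as its extension to several constraints.

We next return to the choice of lifting, a question raised in [9]. By a **linear lifting** we mean a linear map $f\mapsto\tilde g_f$, from quartic forms on $\mathbb R^n$ to quadratic forms on $\mathcal S^n$, such that $\tilde g_f(xx^{\mathrm T})=f(x)$. It does not depend on the constraints. A lifting that obeys our rank bound for $m=1$ is exact for one constraint. The following result shows that even a finite ratio for one constraint singles out the symmetric lifting.

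**Proposition 6.1** *Let $n\ge3$. Suppose that a linear lifting and a finite constant $C$ satisfy*

$$\max\{\tilde g_f(X):\ \operatorname{tr}(AX)\le1,\ X\succeq0\}\le C\max\{f(x):\ x^{\mathrm T}Ax\le1\}$$

*for all quartic forms $f$ and all $A\succ0$. Then it is the symmetric lifting.*

**Proof.** Write $\tilde g_f(\cdot,\cdot)$ for the associated symmetric bilinear form. Let $u,v$ span a plane $E$, and suppose that $f$ vanishes on $E$. Take $A=I+t\Pi$, where $\Pi$ is the orthogonal projection onto $E^\perp$. As $t\to\infty$, the maximum of $|f|$ on $\{x^{\mathrm T}Ax\le1\}$ tends to zero, while $\operatorname{tr}(A(uu^{\mathrm T}+vv^{\mathrm T}))$ stays fixed. Applying the hypothesis to $\pm f$ gives $\tilde g_f(uu^{\mathrm T}+vv^{\mathrm T})=0$. Since $f(u)=f(v)=0$, we get $\tilde g_f(uu^{\mathrm T},vv^{\mathrm T})=0$.

By linearity, for general $f$ the value $\tilde g_f(uu^{\mathrm T},vv^{\mathrm T})$ depends only on the restriction of $f$ to $E$. Take $f(x)=(w^{\mathrm T}x)^4$. Then this value is a polynomial, homogeneous of degrees $4,2,2$ in $w,u,v$ respectively. For independent $u,v$ it has a unique expansion

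$$\tilde g_f(uu^{\mathrm T},vv^{\mathrm T})=\sum_{j=0}^4c_j(u,v)\,(w^{\mathrm T}u)^j(w^{\mathrm T}v)^{4-j}.$$

Let $\delta_{kl}=u_kv_l-u_lv_k$. Take $w$ supported on the coordinates $k,l$, and solve for $w$ in terms of $w^{\mathrm T}u$ and $w^{\mathrm T}v$ by Cramer's rule. This shows that $c_j$ is a polynomial divided by $\delta_{kl}^4$, wherever $\delta_{kl}\ne0$. The polynomials $\delta_{12}$ and $\delta_{13}$ are coprime, so $c_j$ is itself a polynomial.

Now $c_j$ is homogeneous of degree $2-j$ in $u$ and of degree $j-2$ in $v$. Hence $c_j=0$ for $j\ne2$, and $c_2$ is constant. Letting $v\to u$ gives $c_2=1$. Thus $\tilde g_f(uu^{\mathrm T},vv^{\mathrm T})=(w^{\mathrm T}u)^2(w^{\mathrm T}v)^2$, as for the symmetric lifting. Fourth powers span the quartic forms and rank-one matrices span $\mathcal S^n$, so the two liftings coincide. **Q.E.D.**

Our results describe the solutions and the quality of the relaxation (1.2). They do not make it easy to solve, since it is NP-hard already for $m=1$ and $d=2$ [9].

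We close with two questions. The first is to determine $\rho(m,d)$ for $m\ge3$ and $d\ge2$, which by Theorem 3.1 is a problem in $m$ variables. The second is whether a similar rank bound holds for Hermitian matrices and circular complex Gaussian vectors. Our proof of Proposition 3.1 does not carry over directly to that setting.
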